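# Compressive cross-correlation with an unknown Doppler shift: the envelope is cheap and the polarity is not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central node can estimate the cross-correlation of two long records from a few random frequency samples of each. We ask what survives when an unknown Doppler shift must also be searched. In the cyclic narrowband model, two sensors with a shared random seed each send one message about a record of length $N$. The node must estimate the normalized correlation at all $N^2$ delay–Doppler pairs to within $\epsilon$, where $C_0N^{-1/2}\le\epsilon\le1/100$. We show that the magnitude costs $\min\{\epsilon^{-4},\sqrt N/\epsilon\}$ bits, up to a factor $O(\log^2N)$. The complex value costs $\Omega(N^{1/6}\epsilon^{-4/3})$ bits, whatever encoders are used. At fixed accuracy, the envelope therefore needs polylogarithmically many bits and the sign needs polynomially many. The lower bounds already hold for a single arrival in white Gaussian noise.

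*Keywords:* Compressive convolution; Cross-ambiguity function; Random sampling; Communication complexity; Fisher information

## 1. Introduction

Interferometry recovers the response of a medium by correlating the noise recorded at two sensors. Jayne, Wakin and Snieder [1], building on the compressive matched filter [2], showed that the sensors need only transmit their spectra at a few common random frequencies. For a flat cross-spectrum, logarithmically many samples control the error at every lag. Their method works because a delay leaves each frequency in place, so the sensors can agree on what to sample without knowing the lag.

Relative motion or mismatched oscillators remove this property. A narrowband signal is then shifted in frequency as well as in time, and the relevant object is the cross-ambiguity function [3]. Since one sensor network that motivates [1] consists of drifting floats, it is natural to ask whether some other short summary of each record still suffices.

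The answer differs for the magnitude and the phase. At fixed accuracy, the magnitude can be estimated from $O(\log^2N)$ bits by sampling each sensor's *auto*-ambiguity function. No encoding of comparable size gives the phase. Even a node that is told the true delay and Doppler shift needs polynomially many bits to decide whether a weak arrival is positive or negative.

Compression for delay–Doppler processing has been studied through transform coding [4], and compression for delay alone through extremum encoding [5]. Estimating the correlation of aligned Gaussian samples costs order $\epsilon^{-2}$ bits [6]. The closest lower bound we know is due to Gavinsky [7]. He proved that simultaneous messages need $\tilde\Omega(\sqrt N)$ bits to test approximate equality up to a cyclic shift and a sign pattern from a small-bias set. Doppler modulations are not small-bias, and for them detection turns out to be easy. Our main task is thus to show that one bit stays hidden even when the two messages are strongly dependent.

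Our upper bounds combine known tools: Sussman's identity [8] and the threshold sampling of Daliri et al. [9]. Related sampling is used for a single quantum overlap in [10], and the rate $\sqrt N/\epsilon$ appears for that problem in [11]. The lower bounds are the main contribution. They start from the bound of Barnes, Han and Özgür [12] on the Fisher information of a short message.

Section 2 gives the estimators and the worst-case results. Section 3 states the ambient-noise bounds behind them, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

## 2. Compressive ambiguity functions

### 2.1. Methodology and main results

Let $v,w\in\mathbb C^N$ be nonzero records indexed by $\mathbb Z_N$. Put $\omega=e^{2\pi i/N}$ and $\langle x,y\rangle=\sum_t x(t)\overline{y(t)}$. Define
$$(Xv)(t)=v(t-1),\qquad (Zv)(t)=\omega^tv(t),\qquad \pi(\lambda)=Z^\nu X^\tau\quad\text{for }\lambda=(\tau,\nu)\in\mathbb Z_N^2 .$$
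Then $ZX=\omega XZ$. The normalized cross-ambiguity function is
$$\chi(\lambda)=\frac{\langle w,\pi(\lambda)v\rangle}{\|v\|\,\|w\|}.\tag{1}$$
Its slice $\nu=0$ is the cross-correlation. We call $|\chi|$ the *envelope*.

In a *$b$-bit scheme*, the two sensors and the node share a random seed. Each sensor sends $b$ bits, which may be any measurable function of its own record and the seed. There is no other communication. Let $b_{\rm coh}(N,\epsilon)$ be the least $b$ for which the node can output $\tilde\chi$ with
$$\mathbb P\Big\{\max_\lambda|\tilde\chi(\lambda)-\chi(\lambda)|\le\epsilon\Big\}\ge\tfrac23\qquad\text{for all }v,w.$$
Define $b_{\rm env}(N,\epsilon)$ in the same way, with $|\chi|$ in place of $\chi$. Throughout, $c$, $C$ and $C_0$ are positive absolute constants, and $c$, $C$ may change from line to line.

To describe the estimators, normalize $\|v\|=\|w\|=1$. The matrices $\pi(\mu)/\sqrt N$ form an orthonormal basis of $\mathbb C^{N\times N}$. The coefficients of $vv^*$ in this basis are the auto-ambiguity values
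$$\psi_v(\mu)=N^{-1/2}\langle v,\pi(\mu)v\rangle,$$
so $\|\psi_v\|=1$. For $\mu=(\tau',\nu')$ we have $\pi(\lambda)\pi(\mu)\pi(\lambda)^*=\omega^{[\lambda,\mu]}\pi(\mu)$, where $[\lambda,\mu]=\nu\tau'-\tau\nu'$. This gives Sussman's identity [8]:
$$|\chi(\lambda)|^2=\operatorname{tr}\big(ww^*\pi(\lambda)vv^*\pi(\lambda)^*\big)=\sum_\mu\psi_v(\mu)\overline{\psi_w(\mu)}\,\omega^{[\lambda,\mu]}.\tag{2}$$

Like the convolution formula sampled in [1], (2) is the Fourier transform of an elementwise product. We sample it by the rule of [9]. The seed supplies independent uniform variables $u_\mu\in[0,1]$. The first sensor sends $(\mu,\psi_v(\mu))$ whenever $u_\mu\le M|\psi_v(\mu)|^2$, and the second does likewise. The node estimates (2) by
$$\tilde e(\lambda)=\sum_{\mu\text{ sent by both}}\frac{\psi_v(\mu)\overline{\psi_w(\mu)}\,\omega^{[\lambda,\mu]}}{\min\{1,\,M|\psi_v(\mu)|^2,\,M|\psi_w(\mu)|^2\}}.\tag{3}$$

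A second estimator keeps the phase. The first sensor retains each time sample independently with probability $p_t=\min\{1,M|v(t)|^2\}$. Put $\tilde v(t)=v(t)/p_t$ on retained samples and $\tilde v(t)=0$ elsewhere. Form $\tilde w$ independently in the same way, and set
$$\tilde\chi(\lambda)=\langle\tilde w,\pi(\lambda)\tilde v\rangle.\tag{4}$$

Our first theorem says that the better of these two methods is nearly optimal for the envelope.

**Theorem 1.** *If $C_0N^{-1/2}\le\epsilon\le1/100$, then*
$$c\min\{\epsilon^{-4},\sqrt N/\epsilon\}\ \le\ b_{\rm env}(N,\epsilon)\ \le\ C\min\{\epsilon^{-4},\sqrt N/\epsilon\}\log^2N .$$

Our second theorem rules out a polylogarithmic scheme for the complex value.

**Theorem 2.** *If $C_0N^{-1/2}\le\epsilon\le1/100$, then*
$$c\,N^{1/6}\epsilon^{-4/3}\ \le\ b_{\rm coh}(N,\epsilon)\ \le\ C\sqrt N\,\epsilon^{-1}\log^2N .$$

If accuracy is required at all delays but only on a given set of $D$ Doppler bins, both lower bounds hold with $D$ in place of $N$, for the same range of $\epsilon$. Appendix A proves the lower bounds in this form. Appendix B proves the upper bounds.

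### 2.2. Insight into communication complexity

If the sensors know the Doppler shift, they can remove it and apply the sampling rule of (3) to their spectra. This weighted form of the estimator in [1] gives the complex correlation with $O(\epsilon^{-2}\log^2N)$ bits.

An unknown shift has two effects. First, (3) estimates $|\chi|^2$, so resolving a peak of height $\epsilon$ takes about $\epsilon^{-4}$ samples. Theorem 1 shows that this squaring cannot be avoided when $\epsilon\ge N^{-1/6}$. For smaller $\epsilon$ in our range, both problems cost $\sqrt N/\epsilon$ up to logarithms.

Second, $\psi_v$ does not change when $v$ is multiplied by $e^{i\theta}$, so (3) discards the phase. One might hope to restore it with a few extra reference measurements. Theorem 2 excludes every repair of this kind.

## 3. Interferometry with ambient noise

Consider a single arrival with complex gain $\alpha$:
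$$w=\alpha\,\pi(\lambda)v+\sqrt{1-|\alpha|^2}\;n .\tag{5}$$
Here $v$ and $n$ are independent, and all their real and imaginary coordinates are independent standard normals. For fixed encoders $A$ and $B$, let $P_{\lambda,\alpha}$ be the law of $(A(v),B(w))$. For $\alpha=0$ this law does not depend on $\lambda$, and we call it $P_0$. We write $d_{\rm TV}$ for total variation distance.

**Theorem 3.** *Let $\lambda$ be uniform on $\mathbb Z_N\times\mathcal D$, where $\mathcal D\subseteq\mathbb Z_N$ has $D\ge1$ elements. Let $\pm$ be an independent fair sign, and let $0<\rho\le1/40$.*

*(a) If $A$ and $B$ are linear maps into $\mathbb C^M$, then*
$$\mathbb E\,d_{\rm TV}(P_{\lambda,\pm\rho},P_0)\le\rho M/\sqrt D .$$

*(b) If $A$ and $B$ each take at most $2^b$ values, then*
$$\mathbb E\,d_{\rm TV}(P_{\lambda,\pm\rho},P_0)\le C\big(\rho b/\sqrt D+\rho^2\sqrt b\big).$$

*(c) Under the assumption of (b),*
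$$\mathbb E\,d_{\rm TV}(P_{\lambda,\rho},P_{\lambda,-\rho})\le C\rho\,b^{3/4}D^{-1/8}.$$

The average over $\lambda$ is outside the distance, so the bounds apply even if the node is told $\lambda$. Part (a) shows that nonadaptive linear measurements, including frequency samples, cannot detect the arrival with $M\ll\sqrt D/\rho$. Part (b) limits detection by arbitrary encoders. Part (c) limits recovery of the *polarity*, that is, the sign of the arrival.

The proof of (c) rotates $\alpha$ from $\rho$ to $-\rho$ along a circle. The speed at which the message law moves is controlled by a skew pairing of the two Fisher information matrices. For gradients of smoothed functions, this pairing is small on average over $\lambda$, because delays and Doppler shifts do not commute. A factorization of the Fisher information through such gradients completes the argument.

## 4. Examples

### 4.1. An arrival that can be located but not signed

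Take (5) with $\alpha=\pm1/40$ and $\lambda$ uniform on $\mathbb Z_N^2$, and let $N\to\infty$. Every $\pi(\mu)$ with $\mu\ne0$ is a traceless unitary. Standard tail bounds for Gaussian quadratic forms and a union bound show that, with probability tending to one, $|\chi|=1/40+o(1)$ at $\lambda$ and $|\chi|=o(1)$ uniformly elsewhere.

Theorem 1 with $\epsilon=1/120$ therefore finds $\lambda$ exactly from $O(\log^2N)$ bits, with probability at least $2/3-o(1)$. By Theorem 3(c), every scheme with $o(N^{1/6})$ bits guesses the polarity correctly with probability $1/2+o(1)$.

### 4.2. The roles of noise and feedback

If $\alpha=\pm1$, each sensor can send the position and quantized phase of its largest sample. A node that knows $\lambda$ then reads off the sign. If the node may broadcast $\lambda$, the sensors can align their records and send the signs of $O(\rho^{-2})$ real coordinates. The obstruction in Theorem 3(c) thus depends on both the noise and the absence of feedback.

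## 5. Conclusion

At fixed accuracy, compressive cross-correlation extends to an unknown Doppler shift for the envelope, but not for the polarity. We determined the cost of the envelope up to logarithmic factors. For the complex value at fixed $\epsilon\le1/100$, the exponent of $N$ lies between $1/6$ and $1/2$, and we have not determined it. Our results concern cyclic narrowband shifts with all delays searched. They do not cover wideband time stretching.

## Appendix A. Proofs of the lower bounds

### A.1. Conversion to a testing problem

We first deduce the lower bounds of Theorems 1 and 2 from Theorem 3. Put $\rho=5\epsilon/2\le1/40$ and take $\alpha\in\{0,\pm\rho\}$ in (5). After division by $2N$, the quantities $\|v\|^2$, $\|w\|^2$ and $\langle w,\pi(\lambda)v\rangle$ have means $1,1,\alpha$ and variances $O(1/N)$. For large $C_0$, Chebyshev's inequality gives $|\chi(\lambda)-\alpha|\le\epsilon/5$ with probability at least $0.99$.

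An envelope estimate at $\lambda$ is then at least $1.3\epsilon$ if $\alpha=\pm\rho$, and at most $1.2\epsilon$ if $\alpha=0$, each with probability at least $0.65$. Likewise, if $\alpha=\pm\rho$, the real part of a complex estimate has the sign of $\alpha$ with probability at least $0.65$. Averaged over the seed, the left side of (b), respectively (c), is therefore at least $0.3$. Solving for $b$ gives the bounds.

### A.2. Averaging over shifts, and part (a)

**Lemma 1.** *Let $X',Z'$ be unitaries on a finite-dimensional Hilbert space, with $X'^N=I$ and $Z'X'=\omega^qX'Z'$ for a nonzero integer $q$. Then*
$$\mathbb E_\lambda|\langle Z'^\nu X'^\tau x,y\rangle|^2\le\frac{|q|}{D}\|x\|^2\|y\|^2 .$$

*Proof.* Let $x_j,y_j$ be the components in the $\omega^j$-eigenspace of $X'$. The operator $Z'$ maps eigenspace $j$ to eigenspace $j-q$. Averaging over $\tau$ gives
$$\sum_j|\langle Z'^\nu x_j,y_{j-q\nu}\rangle|^2\le\sum_j\|x_j\|^2\|y_{j-q\nu}\|^2 .$$
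The map $\nu\mapsto q\nu$ on $\mathbb Z_N$ is at most $|q|$-to-one, so averaging over $\nu\in\mathcal D$ finishes the proof. ∎

For (a), we may assume that $A$ and $B$ are matrices with at most $M$ orthonormal rows. Let $\sigma_j\le1$ be the singular values of $B\pi(\lambda)A^*$. The relative entropy of $P_{\lambda,\pm\rho}$ from $P_0$ is
$$-\sum_j\log(1-\rho^2\sigma_j^2)\le2\rho^2\|B\pi(\lambda)A^*\|_F^2 .$$
By Lemma 1 with $q=1$, its mean is at most $2\rho^2M^2/D$. Pinsker's and Jensen's inequalities give (a).

### A.3. Fisher information of a message

From now on, identify $\mathbb C^N$ with $V=\mathbb R^{2N}$, with dot product $x\cdot y$ and standard Gaussian measure $\gamma$. Multiplication by $i$ becomes an orthogonal matrix $J=-J^T$ that commutes with every $\pi(\lambda)$. Two standard Gaussian vectors are *$r$-correlated* if they are jointly Gaussian with cross-covariance $rI$. For $n\sim\gamma$, write
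$$T_rF(x)=\mathbb E\,F(rx+\sqrt{1-r^2}\,n).$$
We use $T_rT_\sigma=T_{r\sigma}$, $\nabla T_r=rT_r\nabla$, and
$$\nabla T_rF(x)=\frac{r}{\sqrt{1-r^2}}\,\mathbb E\big[n\,F(rx+\sqrt{1-r^2}\,n)\big].\tag{A.1}$$

The next lemma is the Gaussian case of the bound in [12].

**Lemma 2.** *Let $n\sim\gamma$, let $A$ be a random variable with at most $2^b$ values, and put $m=\mathbb E[n\mid A]$. Then $\mathbb E\,mm^T\preceq I$ and $\mathbb E\|m\|^2\le2b$.*

*Proof.* The first claim is Jensen's inequality. If $A=a$ has probability $p_a$ and conditional mean $m_a$, then
$$e^{\|m_a\|^2}\le\mathbb E[e^{m_a\cdot n}\mid A=a]\le e^{\|m_a\|^2/2}/p_a .$$
Hence $\mathbb E\|m\|^2\le2\sum_ap_a\log(1/p_a)\le2b$. ∎

Let $A$ be a $b$-bit encoder, and discard its values of probability zero. For $0<r<1$, define
$$p^r_a=T_r\mathbf 1_{\{A=a\}},\qquad s^r_a=r^{-1}\nabla\log p^r_a,\qquad K^A_r=\sum_ap^r_a\,s^r_a(s^r_a)^T .$$
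If $v=rx+\sqrt{1-r^2}\,n$, then (A.1) gives $s_a^r(x)=\mathbb E[n\mid A(v)=a,\,x]/\sqrt{1-r^2}$. By Lemma 2, at every point,
$$0\preceq K^A_{1/2}\preceq\tfrac43I,\qquad\operatorname{tr}K^A_{1/2}\le\tfrac83b .\tag{A.2}$$

For $0<\sigma\le1$ we have $p_a^{r\sigma}=T_\sigma p^r_a$ and $p_a^{r\sigma}s_a^{r\sigma}=T_\sigma(p^r_as^r_a)$. The Cauchy–Schwarz inequality, applied in each fixed direction, then gives
$$K^A_{r\sigma}\preceq T_\sigma K^A_r .\tag{A.3}$$
For an orthogonal matrix $O$,
$$K_r^{A\circ O}(z)=O^TK^A_r(Oz)\,O .\tag{A.4}$$

**Lemma 3.** *Let $v,w\sim\gamma$ be jointly Gaussian, with $\Sigma=\mathbb E\,wv^T$ moving along a smooth path. Let $P$ be the law of $(A(v),B(w))$. At a point where $\Sigma=t^2O$, with $O$ orthogonal and $0<t<1$, put $\Delta=O^T\dot\Sigma$. Then*
$$\Big(\sum_{a,a'}|\dot P(a,a')|\Big)^2\le\mathbb E_{z\sim\gamma}\operatorname{tr}\big(K^A_t(z)\,\Delta^TK_t^{B\circ O}(z)\,\Delta\big).$$

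*Proof.* Replacing $w$ by $O^Tw$ and $B$ by $B\circ O$ reduces to $O=I$. The joint density $\varphi$ satisfies Price's identity $\dot\varphi=\sum_{i,j}\Delta_{ji}\,\partial_{v_i}\partial_{w_j}\varphi$ [13]. At the given point, $\varphi(v,w)=\mathbb E_z[\phi(v-tz)\phi(w-tz)]$, where $\phi$ is the density of $N(0,(1-t^2)I)$. Integrating over $\{A=a\}\times\{B=a'\}$ gives
$$\dot P(a,a')=\mathbb E_z\big[p_a\,p'_{a'}\;s'_{a'}\cdot\Delta s_a\big].$$
Here $p,s$ belong to $A$ and $p',s'$ belong to $B$, all at parameter $t$. The weights $p_ap'_{a'}$ sum to one, so Cauchy–Schwarz proves the claim. ∎

We will also use that $\operatorname{tr}(KL)$ is monotone in each argument on positive semidefinite matrices.

### A.4. Proof of part (b)

Take $\Sigma=hO$, with $O=\pm\pi(\lambda)$ and $0<h\le\rho$. Then $\Delta=I$ and $t=\sqrt h$. Let $K_{[k]}$ denote the degree-$k$ Hermite component of $K_{1/2}$, on which $T_r$ acts as $r^k$. By (A.3), the right side of Lemma 3 is at most
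$$\sum_{k\ge0}(4h)^k\,\mathbb E_z\operatorname{tr}\big(K^A_{[k]}K^{B\circ O}_{[k]}\big).$$

Now average over $O$.

- The term $k=0$ pairs two constant positive semidefinite matrices of trace at most $8b/3$. Diagonalizing them and using Lemma 1 with $q=1$ bounds it by $Cb^2/D$.
- The term $k=1$ changes sign with $O$, by (A.4), so its average is zero.
- The remaining terms total at most $Ch^2b$, by Cauchy–Schwarz and the bound $\|K_{1/2}\|_F^2\le32b/9$ from (A.2).

Thus $\mathbb E\sum|\dot P|\le C(b/\sqrt D+h\sqrt b)$. Integrating over $0<h\le\rho$ proves (b). ∎

### A.5. The skew pairing of two gradients

We recall some standard facts [14, Ch. 2]. A symmetric tensor $F\in V^{\otimes m}$ defines a Hermite polynomial $I_m(F)$, with $\|I_m(F)\|_2=\sqrt{m!}\,\|F\|$ and $\partial_iI_m(F)=mI_{m-1}(F(i,\cdot))$. A nonsymmetric tensor is first symmetrized, which does not increase its norm. For symmetric $F,H$, with $\otimes_r$ denoting contraction of $r$ indices,
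$$I_m(F)I_n(H)=\sum_{r=0}^{\min(m,n)}r!\binom mr\binom nrI_{m+n-2r}(F\otimes_rH).\tag{A.5}$$
Finally, hypercontractivity gives $\|T_{1/2}g\|_4\le\|g\|_2$.

**Lemma 4.** *Let $f=T_{1/2}\tilde f$ and $h=T_{1/2}\tilde h$, with real $\tilde f,\tilde h\in L^2(\gamma)$. Let $\xi,\xi'$ be $\kappa$-correlated, $0\le\kappa\le1$, and independent of $\lambda$. Then*
$$\mathbb E\Big[\big(\nabla f(\xi)\cdot J\,\nabla(h\circ\pi(\lambda))(\xi')\big)^2\Big]\le\frac CD\,\|\tilde f\|_2^2\,\|\tilde h\|_2^2 .$$

*Proof.* On $V^{\otimes r}$ let $Q_r=J_1+\dots+J_r$, where $J_l$ applies $J$ to index $l$. After complexification, $Q_r$ has orthogonal eigenspaces with eigenvalues $iq$, for integers $|q|\le r$. They are invariant under $X^{\otimes r}$ and $Z^{\otimes r}$. Since $(e^{\theta J})^{\otimes r}=e^{\theta Q_r}$, these two operators satisfy the commutation relation of Lemma 1 on the $iq$-eigenspace.

The eigenspace $q=0$ is annihilated by $Q_r$. Apply Lemma 1 on the other eigenspaces, followed by the triangle and Cauchy–Schwarz inequalities. For all $x,y\in V^{\otimes r}$, this gives
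$$\mathbb E_\lambda\big[(\pi(\lambda)^{\otimes r}x\cdot Q_ry)^2\big]\le\frac{r^3}{D}\|x\|^2\|y\|^2 .\tag{A.6}$$

Consider Hermite components $f_m=I_m(F)$ of $f$ and $h_n=I_n(H)$ of $h$. Then $h_n\circ\pi(\lambda)=I_n(H^\lambda)$, where $H^\lambda=(\pi(\lambda)^T)^{\otimes n}H$. Write $\xi=S^Tg$ and $\xi'=S'^Tg$, where $g$ is standard Gaussian on $V\oplus V$ and $S,S'$ are isometries with $S^TS'=\kappa I$. Applying (A.5) to the partial derivatives gives
$$\nabla f_m(\xi)\cdot J\nabla I_n(H^\lambda)(\xi')=\sum_{r=1}^{\min(m,n)}\kappa^{r-1}\,r!\binom mr\binom nr\,I_{m+n-2r}\big(F\otimes_rQ_rH^\lambda\big)(g).\tag{A.7}$$
Here $Q_r$ acts on the contracted indices, and the free indices are embedded by $S$ and $S'$. To obtain the coefficient, note that $J$ first appears on a single contracted index. By symmetry of both tensors it can be replaced by $Q_r/r$, and
$$\frac{mn}{r}\,(r-1)!\binom{m-1}{r-1}\binom{n-1}{r-1}=r!\binom mr\binom nr .$$

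The action of $\pi(\lambda)^T$ on the free indices preserves norms. Applying (A.6) to each pair of slices therefore gives
$$\mathbb E_\lambda\|F\otimes_rQ_rH^\lambda\|^2\le r^3\|F\|^2\|H\|^2/D.$$
The root mean square of term $r$ in (A.7) is consequently at most
$$\left[\binom mr\binom nr\binom{m+n-2r}{m-r}\right]^{1/2}\frac{r^{3/2}}{\sqrt D}\,\|f_m\|_2\|h_n\|_2 .$$
The product of binomial coefficients is at most $3^{m+n}$, because $\binom mr2^{m-r}\le3^m$. Also $\|f_m\|_2\le2^{-m}\|\tilde f\|_2$ and $\|h_n\|_2\le2^{-n}\|\tilde h\|_2$. Since
$$\sum_{m,n\ge1}(\sqrt3/2)^{m+n}\min(m,n)^{5/2}<\infty,$$
the triangle inequality proves the lemma for polynomials. In general, truncate the Hermite series. The gradients converge in $L^2$, and Fatou's lemma along a subsequence completes the proof. ∎

### A.6. Factoring the Fisher information through gradients

Lemma 4 does not apply directly to $K^A_r$, because of the division by $p_a^r$ in its definition. The next lemma removes this difficulty at a cost polynomial in $b$.

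**Lemma 5.** *Let $A$ be a $b$-bit encoder. Let $\xi,\zeta\sim\gamma$ be independent, and put $y=(\xi+2\zeta)/\sqrt5$. There are functions $f_i=T_{1/2}\tilde f_i$ and a matrix-valued function $G(\xi,\zeta)$ such that, with $R=8\sum_i\nabla f_i\nabla f_i^T$,*
$$\sum_i\|\tilde f_i\|_2^2\le3b,\qquad\mathbb E\|G\|_F^4\le15b^2,\qquad T_{1/\sqrt{10}}K^A_{1/2}(y)=\mathbb E\big[G(\xi,\zeta)R(\xi)^{1/4}\mid y\big].$$

*Proof.* We proceed in three steps.

*1. A coupling.* Take further independent $u,\eta,\eta'\sim\gamma$, and put
$$\xi_*=\frac{\xi+\sqrt3\,\eta}2,\qquad\zeta_*=\frac{\zeta+\sqrt3\,\eta'}2,\qquad v=\frac{u+\xi_*}{\sqrt2},\qquad x=\frac{u+\zeta_*}{\sqrt2}.$$
The pairs $(x,v)$, $(y,x)$ and $(y,v)$ have correlations $1/2$, $1/\sqrt{10}$ and $1/(2\sqrt{10})$. Hence $\ell=\frac43(v-x/2)$ is independent of $(x,y)$. Set
$$U=s^{1/2}_{A(v)}(x)=\mathbb E[\ell\mid A(v),x].$$
Then $K^A_{1/2}(x)=\mathbb E[U\ell^T\mid x,y]$.

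The vector $\ell'=\sqrt{8/3}\,\eta$ has cross-covariances $I,0,0$ with $v,x,y$, and so does $\ell$. Thus $\ell'-\ell$ is independent of $(v,x,y)$. It follows that
$$T_{1/\sqrt{10}}K^A_{1/2}(y)=\mathbb E[U\ell'^T\mid y].\tag{A.8}$$

*2. A derivative of small nuclear norm.* Let $\mathcal H=L^2(\gamma;V)$, and define a random element of $\mathcal H$ by
$$\Phi(\cdot)=s^{1/2}_{A(v)}\big((u+\cdot)/\sqrt2\big).$$
It is a function of $(A(v),u)$, and $U=\Phi(\zeta_*)$. Since $\zeta_*$ is independent of $(u,\xi,\eta)$, (A.2) gives $\mathbb E\|\Phi\|_{\mathcal H}^2=\mathbb E\|U\|^2\le8b/3$.

Put $\tilde f(\xi_*)=\mathbb E[\Phi\mid\xi_*]$, and let $\tilde f_i$ be its coordinates in an orthonormal basis of $\mathcal H$. This gives the first bound. By (A.1), the derivative of $T_{1/2}\tilde f$ at $\xi$ is $\mathcal W(\xi)/\sqrt8$, where
$$\mathcal W(\xi)=\mathbb E[\Phi\otimes\ell'\mid\xi]:V\to\mathcal H .$$
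Therefore $R=\mathcal W^*\mathcal W$, and $\operatorname{tr}R^{1/2}$ is the nuclear norm of $\mathcal W$.

In the definition of $\mathcal W$ we may replace $\ell'$ by $m=\mathbb E[\ell'\mid A(v),u,\xi]$. Lemma 2, applied conditionally on $(u,\xi)$, gives $\mathbb E[\|m\|^2\mid u,\xi]\le16b/3$. By convexity of the nuclear norm,
$$\operatorname{tr}R(\xi)^{1/2}\le\mathbb E\big[\|\Phi\|_{\mathcal H}\|m\|\mid\xi\big].$$
Cauchy–Schwarz now yields
$$\mathbb E\big[(\operatorname{tr}R^{1/2})^2\big]\le\tfrac83b\cdot\tfrac{16}3b\le15b^2 .\tag{A.9}$$

*3. The factor $G$.* Represent $\mathcal W$ by matrices $W$, so that $\mathcal W(\xi)e=W(\xi,\cdot)e$ for $e\in V$. Then
$$W(\xi,\zeta_*)=\mathbb E[U\ell'^T\mid\xi,\zeta,\eta'],\qquad\mathbb E[W^TW\mid\xi]=R(\xi).$$
In particular, $W$ vanishes almost surely on $\ker R$. Taking inverses on the range of $R$, define
$$G(\xi,\zeta)=\mathbb E\big[W(\xi,\zeta_*)R(\xi)^{-1/4}\mid\xi,\zeta\big].$$
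Then $GR^{1/4}=\mathbb E[U\ell'^T\mid\xi,\zeta]$, and (A.8) gives the stated identity.

For fixed $\xi$, we have $\|G\|_F\le T_{1/2}\|WR^{-1/4}\|_F$ as functions of the second argument. Moreover, $\mathbb E[\|WR^{-1/4}\|_F^2\mid\xi]=\operatorname{tr}R^{1/2}$. Hypercontractivity gives $\mathbb E[\|G\|_F^4\mid\xi]\le(\operatorname{tr}R^{1/2})^2$, and (A.9) finishes the proof. ∎

By (A.4), the lemma holds for $A\circ O$ with the functions $\tilde f_i\circ O$ and the matrix $O^TG(O\xi,O\zeta)O$.

### A.7. Proof of part (c)

Take $\Sigma=\rho\,e^{\theta J}\pi(\lambda)$, with $\theta$ running through half a turn. In Lemma 3 we have $t=\sqrt\rho$ and $\Delta=\rho J$. For each fixed $\theta$, the rotation $e^{\theta J}$ can be absorbed into $B$. It therefore suffices to prove, for all $b$-bit encoders, that
$$\Gamma:=\mathbb E_{\lambda,z}\operatorname{tr}\big(K_t^A(z)\,J^TK_t^{B\circ\pi(\lambda)}(z)\,J\big)\le Cb^{3/2}D^{-1/4}.\tag{A.10}$$
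Indeed, Lemma 3 and Jensen's inequality then give $\mathbb E_\lambda\sum|\dot P|\le C\rho\,b^{3/4}D^{-1/8}$, and integration over $\theta$ gives (c).

Put $\beta=\sqrt{40\rho}\le1$. By (A.3), $K_t\preceq T_\beta T_{1/\sqrt{10}}K_{1/2}$ for each encoder. With $\xi,\zeta,y$ as in Lemma 5, let $z=\beta y+\sqrt{1-\beta^2}\,n$ for an independent $n\sim\gamma$. Given $z$, draw a conditionally independent copy $(\xi',\zeta')$ of $(\xi,\zeta)$. Then $\xi$ and $\xi'$ are $\beta^2/5$-correlated.

Apply Lemma 5 to $A$ at $(\xi,\zeta)$, obtaining $f_i$, $G_1$ and $R_1$. Apply it to $B\circ\pi(\lambda)$ at $(\xi',\zeta')$, obtaining $h_j\circ\pi(\lambda)$, $G_2$ and $R_2$. By the remark after the lemma, the $h_j$ do not depend on $\lambda$.

The matrices $\mathbb E[G_kR_k^{1/4}\mid z,\lambda]$, $k=1,2$, are symmetric and dominate the two Fisher matrices in (A.10). Transpose the second and use conditional independence. With $\Theta=R_1^{1/4}J^TR_2^{1/4}$, we get
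$$\Gamma\le\mathbb E\operatorname{tr}\big(G_1\Theta\,G_2^TJ\big)\le\mathbb E\big[\|G_1\|_F\,\|G_2\|_F\,\|\Theta\|_{\rm op}\big].\tag{A.11}$$

The number $\|\Theta\|_{\rm op}^2$ is an eigenvalue of $\Theta\Theta^T$, and hence of $R_1^{1/2}J^TR_2^{1/2}J$. It is at most the Frobenius norm of the latter matrix, so
$$\|\Theta\|_{\rm op}^4\le\operatorname{tr}(R_1J^TR_2J)=64\sum_{i,j}\big(\nabla f_i(\xi)\cdot J\nabla(h_j\circ\pi(\lambda))(\xi')\big)^2 .$$
Lemmas 4 and 5 give $\mathbb E\|\Theta\|_{\rm op}^4\le Cb^2/D$. Hölder's inequality in (A.11) now yields
$$\Gamma\le(15b^2)^{1/2}(Cb^2/D)^{1/4},$$
which is (A.10). ∎

## Appendix B. Variance of the estimators and the upper bounds

The following calculations hold for any vectors of norm at most one. Each sensor retains at most $M$ entries on average.

Estimator (3) is an unbiased sum of independent terms, and terms retained with probability one contribute no variance. As in [9],
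$$\operatorname{Var}\tilde e(\lambda)\le\frac1M\sum_\mu\max\{|\psi_v(\mu)|^2,|\psi_w(\mu)|^2\}\le\frac2M .$$

Estimator (4) is also an unbiased sum of independent terms. Since $\mathbb E|\tilde v(t)|^2\le|v(t)|^2+1/M$, and similarly for $w$,
$$\operatorname{Var}\tilde\chi(\lambda)\le\sum_t\Big[\big(|w(t)|^2+\tfrac1M\big)\big(|v(t-\tau)|^2+\tfrac1M\big)-|w(t)|^2|v(t-\tau)|^2\Big]\le\frac2M+\frac N{M^2}.$$

Before sampling, round all real and imaginary parts toward zero, to multiples of $N^{-3}$. This does not increase norms, and it changes either target by at most $3N^{-2}\le\epsilon^2/2$. A retained entry and its index then cost $O(\log N)$ bits.

For (3), take $\delta=\epsilon^2$ and $M=\lceil C\epsilon^{-4}\rceil$. For (4), take $\delta=\epsilon$ and $M=\lceil C\sqrt N/\epsilon\rceil$. In both cases, Chebyshev's inequality bounds the sampling error at a fixed $\lambda$ by $\delta/4$ with probability at least $0.9$.

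Repeat independently $L=\lceil C\log N\rceil$ times, and take medians of the real and imaginary parts. By Hoeffding's inequality and a union bound, the total error is at most $\delta$ at all $N^2$ points with probability at least $0.9$. A sensor aborts if it retains more than $20ML$ entries, which has probability at most $1/20$. The scheme thus uses $O(M\log^2N)$ bits and succeeds with probability at least $0.8$.

Estimator (4) proves the upper bound of Theorem 2, and its modulus estimates the envelope. For (3), output the square root of the positive part of the real median. The inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ bounds the envelope error by $\epsilon$. Choosing the cheaper scheme proves the upper bound of Theorem 1. ∎
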